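# Sharp Limits of Hybrid Feedback With Finitely Many Reset Values on $SO(n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Tayebi obtain global attitude stability on $SO(3)$ by warping a weighted trace function about a fixed axis, through an auxiliary scalar that is reset within a finite set. We determine how far this mechanism extends to $SO(n)$, $n\ge3$. With one fixed axis, it works for some positive weights if and only if $n\le4$. With an arbitrary warping map, at least $n-2$ reset values are needed, and $n-2$ suffice when the weights are distinct. We then consider the margin of the hybrid gradient system against constant disturbances, for potential functions with Hessian bounded by one and a budget of $N\ge4n$ reset values. Up to absolute constants, the best margin is $\min\{1,\log(N/n)/n\}$ for trace functions warped at no more than unit speed, and $1/\sqrt{\log(2+n/\log N)}$ for arbitrary potential functions. Both upper bounds allow any number of auxiliary variables, and both orders are attained with a single scalar.

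## I. Introduction

Continuous time-invariant feedback cannot globally stabilize an attitude [2]. Synergistic hybrid controllers remove this obstruction on $SO(3)$ by switching among several potential functions, usually obtained from a weighted trace function by angular warping [3], [4], [5] or by translation and biasing [6]. Wang and Tayebi [1] use instead one potential function on $SO(3)\times\mathbb R$,
$$U(R,\theta)=\operatorname{tr}\big(A(I-Re^{\theta u})\big)+\tfrac{\gamma}{2}\theta^2, \tag{1}$$
where $u$ is a fixed skew-symmetric matrix. The scalar $\theta$ follows the negative gradient of $U$. It jumps to the best element of a finite set $\Theta$ whenever this lowers $U$ by a prescribed gap. One axis and one reset value are enough, on $SE(3)$ as well as on $SO(3)$. The mechanism has since been used for synchronization [7] and, with vector auxiliary states and state-dependent resets, for attitude games [8].

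The work in [1] proposes this mechanism for other matrix Lie groups, so it is natural to ask what it costs on $SO(n)$. The known existence results do not answer this question. Two modes stabilize a point on any compact connected manifold [9], but this says nothing about robustness as the dimension grows. The conditions on weights and axes in [4], [5] concern $n=3$. The lower bounds in [10] concern the topology of the discontinuity set of a feedback, rather than its margin.

*Contributions:* We prove four results, each with a matching construction.

1. For positive definite $A$, the design (1) extends to $n=4$ and to no larger $n$.
2. If $e^{\theta u}$ is replaced by an arbitrary warping map, at least $n-2$ reset values are needed. This number suffices when $A$ has distinct eigenvalues.
3. With $N\ge4n$ reset values, and with Hessian and warping speed bounded by one, the best margin of a warped trace function has order $\min\{1,\log(N/n)/n\}$.
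4. With the same budget and Hessian bound, the best margin of an arbitrary potential function has order $1/\sqrt{\log(2+n/\log N)}$.

Thus, with $4n$ reset values, abandoning the warped trace function improves the margin from order $1/n$ to order $1/\sqrt{\log n}$, and no potential function does better. A margin independent of $n$ requires exponentially many reset values.

The first two results use the elementary case of Kneser's coloring problem [11]. The upper bound in the fourth combines a covering argument of Lusternik–Schnirelmann type with concentration of measure. The use of concentration together with a group symmetry goes back to Gromov and Milman [12].

*Organization:* Sections II and III give the setting. Sections IV–VI state the main results, and Section VII constructs potential functions with margins of optimal order. The proofs are in the Appendix.

## II. Preliminaries

### A. Notations and Definitions

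Throughout, $n\ge3$. The letters $c,C$ denote positive absolute constants, and $x\asymp y$ means $cy\le x\le Cy$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The symmetric and skew-symmetric parts of $X$ are $X^s$ and $X^a$, and $[X,Y]=XY-YX$. All projections are orthogonal, and $\Pi_E$ is the projection onto $E$. For a rank-two projection $P$, let $X_P\in\mathfrak{so}(n)$ satisfy $X_P^2=-P$. Then $\|X_P\|_F=\sqrt2$, and $e^{\pi X_P}=I-2P$ is a half-turn.

The manifold $SO(n)\times\mathbb R^d$ carries the metric induced by the Frobenius and Euclidean norms, and gradients are always measured in this metric. Its geodesics are $t\mapsto(Re^{tY},\theta+t\nu)$. A $C^2$ function has *Hessian bounded by $K$* if its second derivative along every unit-speed geodesic lies in $[-K,K]$. A *potential function* with respect to a point is a nonnegative $C^2$ function that has compact sublevel sets and vanishes exactly at that point.

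For a symmetric positive definite $A$, with eigenvalues (*weights*) $a_i$, let $V_A(R)=\operatorname{tr}(A(I-R))$.

**Lemma 1.** *One has $\nabla V_A(R)=R(AR)^a$, and $V_A$ has Hessian bounded by $\|A\|$. In an orthonormal eigenbasis of $A$,*
$$4\|\nabla V_A(R)\|^2=\sum_{i,j}\Big[(a_i+a_j)^2(R^a_{ij})^2+(a_i-a_j)^2(R^s_{ij})^2\Big]. \tag{2}$$

*Proof:* See Appendix A.

### B. Hybrid Systems Framework

A *design* consists of a potential function $U$ on $SO(n)\times\mathbb R^d$ with respect to $\mathcal A_o=(I,0)$, a nonempty finite set $\Theta\subset\mathbb R^d$, and a gap $\delta>0$. Following [1], let
$$\mu_U(R,\theta)=U(R,\theta)-\min_{\theta'\in\Theta}U(R,\theta'),\qquad \mathcal F=\{\mu_U\le\delta\},\qquad \mathcal J=\{\mu_U\ge\delta\}.$$
The kinematic closed loop, with state $x=(R,\theta)$, is the hybrid system [13]
$$\begin{cases}\dot x=-\nabla U(x), & x\in\mathcal F,\\ R^+=R,\quad \theta^+\in\arg\min_{\theta'\in\Theta}U(R,\theta'), & x\in\mathcal J.\end{cases} \tag{3}$$
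The design is *admissible* if $\mathcal A_o$ is the only critical point of $U$ in $\mathcal F$. This is [1, Assumption 1]. In that case $U$ decreases strictly along flows away from $\mathcal A_o$ and by at least $\delta$ at jumps, so $\mathcal A_o$ is globally asymptotically stable. Otherwise, (3) has an undesired constant solution.

## III. Problem Formulation

A design is *warped* if
$$U(R,\theta)=V_A(RQ(\theta))+p(\theta), \tag{4}$$
where $A$ is positive definite, $p$ is a potential function with respect to $0$, and $Q:\mathbb R^d\to SO(n)$ is $C^2$ and $1$-Lipschitz with $Q(0)=I$. The Lipschitz condition plays the role of the unit axis in [1]. A warped design is *single-axis* if $d=1$ and $Q(\theta)=e^{\theta u}$. The first problem is to decide when such designs can be admissible.

The second problem concerns the *margin*
$$\sigma=\inf\left\{\frac{\|\nabla U(R,\theta)\|}{\|R-I\|}:\ (R,\theta)\in\mathcal F,\ R\ne I\right\}. \tag{5}$$
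To interpret it, add a disturbance, constant in body coordinates, to the flow of $(R,\theta)$ in (3). A point of $\mathcal F$ is then an equilibrium exactly when the disturbance equals the gradient there. Hence $1/\sigma$ is the worst ratio of equilibrium attitude error to disturbance size.

Multiplying $U$ and $\delta$ by a positive constant preserves $\mathcal F$ and rescales $\sigma$, so the gain must be fixed. A design is *normalized* if $U$ has Hessian bounded by one, which is a bound of the same kind as [1, Assumption 3]. Every normalized design satisfies
$$\|\nabla U\|^2\le2U,\qquad \sigma\le\sqrt2. \tag{6}$$
The first inequality follows from $U\ge0$ and Taylor's formula along the geodesic with initial velocity $-\nabla U$. For the second, let $R=e^{tX_P}$ with $t\downarrow0$. Then $(R,0)\in\mathcal F$, $\|\nabla U(R,0)\|\le\sqrt2\,t$ and $\|R-I\|=2\sin(t/2)$.

Let $\sigma^*(n,N)$ be the supremum of the margins of all admissible normalized designs with $|\Theta|\le N$, where $d$ and $\delta$ are arbitrary. Let $\sigma_w^*(n,N)$ be the same supremum over warped designs.

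## IV. Warping Axes and Reset Values

**Theorem 1.** *Let $n\ge5$, let $A$ be positive definite, and let $u\in\mathfrak{so}(n)$. Then $V_A$ has a critical point $D\ne I$ such that*
$$V_A(De^{\theta u})\ge V_A(D)\qquad\text{for all }\theta\in\mathbb R. \tag{7}$$
*Consequently, no single-axis design is admissible for $n\ge5$. For $n\in\{3,4\}$, admissible designs of the form (1) exist.*

*Proof:* See Appendix B.

**Remark 1.** Inequality (7) also rules out infinite reset sets, as well as synergistic families $V_q(R)=V_A(Re^{\vartheta_q(R)u})$ with smooth warping angles $\vartheta_q$ and a common axis. Indeed, $\vartheta_q$ is bounded, so $t+\vartheta_q(De^{tu})=0$ for some $t$. Then $De^{tu}\neq I$ is a critical point of $V_q$ at which no member of the family is smaller than $V_q$.

Curved warping paths restore admissibility, but they require more reset values.

**Theorem 2.** *Every admissible warped design has $|\Theta|\ge n-2$. For every positive definite $A$ with distinct eigenvalues, there is an admissible warped design with $d=1$, quadratic $p$ and $|\Theta|=n-2$.*

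*Proof:* See Appendix B.

## V. The Optimal Margin of Warped Designs

Distinct weights isolate the critical points of $V_A$. However, $n$ bounded weights must cluster, and a cluster creates a large family of nearly critical half-turns. The next result gives the cost of this effect.

**Theorem 3.** *For all $n\ge3$ and $N\ge4n$,*
$$\sigma_w^*(n,N)\asymp\min\left\{1,\frac{\log(N/n)}{n}\right\}.$$
*This order is attained with $d=1$.*

*Proof:* See Appendix C.

## VI. The Optimal Margin of Arbitrary Designs

We now drop the structure (4).

**Theorem 4.** *Every normalized design with margin $\sigma>0$ satisfies*
$$\log(|\Theta|+1)\ \ge\ \frac{n-2}{16}\,e^{-81/\sigma^2}. \tag{8}$$
*Moreover, for all $n\ge3$ and $N\ge4n$,*
$$\sigma^*(n,N)\asymp\frac{1}{\sqrt{\log(2+n/\log N)}}.$$
*This order is attained with $d=1$.*

*Proof:* See Appendix D.

The exponential stability result in [1] relies on an inequality $\|\nabla U\|^2\ge\alpha U$ on $\mathcal F$ [1, Assumption 2]. Keeping $\alpha$ independent of $n$ is also exponentially expensive.

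**Corollary 1.** *If a normalized design satisfies $\|\nabla U\|^2\ge\alpha U$ on $\mathcal F$ with $\alpha>0$, then $\sigma\ge\alpha^{3/2}/5$. Hence $\log(|\Theta|+1)\ge\frac{n-2}{16}e^{-2025/\alpha^3}$.*

*Proof:* See Appendix D.

**Remark 2.** The proof of (8) remains valid when $\mathbb R^d$ is replaced by a finite set of modes, so it also covers synergistic families with Hessians bounded by one. It does not cover resets that range over a continuum, as in [8]. The constants in Theorems 3 and 4 are not optimized and give no useful numerical bound for $n=3$.

## VII. Construction of the Potential Functions on $SO(n)\times\mathbb R$

Fix $\eta=10^{-3}$. The following lemma encodes finitely many functions and half-turns in one scalar variable.

**Lemma 2.** *Let $0<\delta<\eta$ and $0<s\le10^{-5}$. Let $(V_q)_{q\in\mathcal M}$ be a finite family of functions on $SO(n)$ with Hessians bounded by $2$, such that $V_0$ is a potential function with respect to $I$ and $V_q>\delta$ for $q\ne0$. Let $\mathcal P$ be a nonempty finite set of pairs $(A,P)$, with $0\prec A\preceq I$ and $P$ a rank-two projection. Put*
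$$W(R)=\min\Big\{\min_{q\in\mathcal M}V_q(R),\ \min_{(A,P)\in\mathcal P}V_A(R(I-2P))+3\eta\Big\},$$
*and suppose that:*

*(i) $\min_qV_q\le V_A+\eta$ for every $(A,P)\in\mathcal P$;*

*(ii) $V_q(R)>W(R)+\delta$ whenever $\|\nabla V_q(R)\|<s\|R-I\|$.*

*Then there is an admissible normalized design with $d=1$, $|\Theta|=|\mathcal M|+|\mathcal P|$ and margin at least $cs$. It is warped if $\mathcal M=\{0\}$, $V_0=V_A$, and all pairs use this $A$.*

*Proof:* See Appendix E.

Fix an integer $1\le k\le n-1$ and let $m=\lceil(n-1)/k\rceil$. Consider a nonzero subspace $E\subset e_1^\perp$ of dimension at most $k$. Choose at most $81^{k-1}$ unit vectors $w\in E$ such that every unit vector of $E$ is within $1/4$ of some $\pm w$. One vector suffices for $k=1$, and the usual volume bound $9^k$ suffices for $k\ge2$. Let $\mathcal N(E)$ be the set of the corresponding projections $e_1e_1^\top+ww^\top$.

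Suppose that $Ae_1=e_1/32$ and that $A=aI$ on $E$ with $a\ge1/4$. If a unit vector $v\in E$ satisfies $v^\top Rv\le-3/4$, then some $w$ satisfies $w^\top Rw\le-1/4$. For the corresponding $P\in\mathcal N(E)$,
$$V_A(R)-V_A(R(I-2P))=-\tfrac1{16}e_1^\top Re_1-2a\,w^\top Rw\ge\tfrac1{16}. \tag{9}$$

### A. A Warped Design

Split $e_1^\perp$ into orthogonal nonzero subspaces $E_1,\dots,E_m$ of dimension at most $k$. Give $A$ the weight $1/32$ on $e_1$ and the weight $\frac12+\frac{j}{2m}$ on $E_j$. Take $\mathcal M=\{0\}$, $V_0=V_A$, and all pairs $(A,P)$ with $P\in\bigcup_j\mathcal N(E_j)$.

**Proposition 1.** *These data satisfy the hypotheses of Lemma 2 with $\delta=\eta/2$ and $s=10^{-5}/m$, and $|\mathcal M|+|\mathcal P|\le4n\,81^{k-1}$.*

*Proof:* See Appendix F.

### B. A Design With Saturating Weights

The second design locates the attitude error by repeated halving of subspaces. Each of about $\log m$ stages spends an energy of order $1/\log m$. The weights vary on this same energy scale, which gives gradients of order $1/\sqrt{\log m}$ with a bounded Hessian.

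The modes form a rooted tree. Each mode is an orthogonal decomposition of $e_1^\perp$ into *blocks*, some of which are *active*. Write
$$n-1=k(2^{j_1}+\dots+2^{j_r})+k',\qquad 0\le k'<k,$$
with distinct $j_i\ge0$. The root $0$ has blocks of dimensions $k2^{j_i}$, and one of dimension $k'$ if $k'>0$. All its blocks are active. Each active block $E$ of a mode generates children as follows.

- If $\dim E>k$, then $\dim E$ is even. In an orthonormal basis of $E$, let $Z_1=\left[\begin{smallmatrix}I&0\\0&-I\end{smallmatrix}\right]$ and $Z_2=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$, with identity matrices of size $\frac12\dim E$. For each $i\in\{1,2\}$, one child replaces $E$ by the two eigenspaces of $Z_i$. Its only active block is the $+1$ eigenspace.
- If $\dim E\le k$, one child keeps the same blocks, marks $E$ as *terminal*, and has no active block. This child is called a terminal mode.

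Put $\ell=1+\log_2m$ and $\varrho=1/(20\ell)$. Define $\phi$ by
$$\phi(0)=0,\qquad \phi'(x)=1-\tfrac12\max\{1-x/\varrho,0\}^2.$$
Call $\tau_E(R)=\operatorname{tr}(\Pi_E(I-R))\ge0$ the *mass* of $E$. For a mode $q$ at depth $|q|$, let
$$V_q(R)=\tfrac1{32}(1-e_1^\top Re_1)+\sum_{E\text{ nonterminal}}\phi(\tau_E)+\sum_{E\text{ terminal}}\tfrac14\tau_E+\eta\varrho|q|, \tag{10}$$
where the sums run over the blocks of $q$. For a mode $q$ with terminal block $E$, let $A_q$ have weights $1/32$ on $e_1$, $1/4$ on $E$, and $1$ on the other blocks. Take all pairs $(A_q,P)$ with $P\in\mathcal N(E)$.

**Proposition 2.** *These data satisfy the hypotheses of Lemma 2 with $\delta=\eta\varrho/4$ and $s=10^{-5}\sqrt\varrho$, and $|\mathcal M|+|\mathcal P|\le4n\,81^{k-1}$.*

*Proof:* See Appendix G.

## VIII. Conclusion

Warping a trace function about one axis works only up to dimension four, and general warping needs at least $n-2$ reset values. The reset mechanism of [1] itself goes much further. For normalized designs with a budget of $N\ge4n$ reset values, one auxiliary scalar attains, up to a constant, the best margin available with any number of auxiliary variables. For polynomial $N$, this margin has order $1/\sqrt{\log n}$. The optimal margin for $N<4n$ is not determined here.

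## Appendix

### A. Proof of Lemma 1

The first two derivatives of $V_A(Re^{tY})$ at $t=0$ are $-\operatorname{tr}(ARY)$ and $-\operatorname{tr}(ARY^2)$. This gives the gradient and the Hessian bound. The matrices $K=AR-R^\top A$ and $K'=RKR^\top=RA-AR^\top$ both have Frobenius norm $2\|\nabla V_A(R)\|$. Moreover,
$$\tfrac12(K+K')_{ij}=(a_i+a_j)R^a_{ij},\qquad \tfrac12(K-K')_{ij}=(a_i-a_j)R^s_{ij}.$$
The parallelogram law gives (2). ∎

### B. Proof of Theorems 1 and 2

Work in an eigenbasis of $A$. For $S\subset\{1,\dots,n\}$ of even size, let $D_S$ be diagonal with entries $-1$ on $S$ and $1$ elsewhere. By (2), every $D_S$ is critical for $V_A$, and there are no other critical points when the weights are distinct. Hence $(D_S,0)$ is critical for (4). For $Q\in SO(n)$, put $x_i=a_i(1-Q_{ii})\ge0$. Then
$$G_S(Q):=V_A(D_S)-V_A(D_SQ)=\sum_{i\in S}x_i-\sum_{i\notin S}x_i.$$
Say that $Q$ *serves* $S$ if $G_S(Q)>0$.

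*Necessity.* For disjoint pairs $S,T$,
$$G_S(Q)+G_T(Q)=-2\sum_{i\notin S\cup T}x_i\le0.$$
Thus the pairs served by one rotation intersect pairwise. As edges of the complete graph, they lie in a star or in a triangle.

Suppose that $r$ stars and $t$ triangles cover all edges, with $r+t\le n-3$. At least $t+3$ vertices are not centers of stars. They span at least $\binom{t+3}2>3t$ edges, all of which must lie in the triangles. This is impossible. Therefore, **any set of at most $n-3$ rotations leaves some pair unserved.**

Since $p\ge0$, admissibility requires every pair to be served by some $Q(\theta)$ with $\theta\in\Theta$. Hence $|\Theta|\ge n-2$.

For a single axis, write $u=\sum_j\omega_jX_{P_j}$, with at most $\lfloor n/2\rfloor$ mutually orthogonal planes. Since $I-(e^{\theta u})^s=\sum_j(1-\cos\omega_j\theta)P_j$,
$$G_S(e^{\theta u})=\sum_j\sin^2(\omega_j\theta/2)\,G_S(I-2P_j). \tag{11}$$
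If $n\ge5$, then $\lfloor n/2\rfloor\le n-3$, so some pair $S$ is served by none of the $I-2P_j$. This gives (7) with $D=D_S$. In particular, $\mu_U(D,0)\le0$ for every single-axis design.

*Sufficiency.* Let $a_1<\dots<a_n$ and $p=\gamma\theta^2/2$. If $\nabla_RU=0$, then $\nabla V_A(RQ(\theta))=0$ and $\nabla_\theta U=\gamma\theta$. The critical points of $U$ are therefore the points $(D_S,0)$. If the reset rotations serve every nonempty even set, the design is admissible for small $\gamma$ and $\delta$.

Following the choice of axis in [4], let $P'$ project onto the plane in $\operatorname{span}(e_1,e_2,e_3)$ orthogonal to $\sqrt{a_2}e_2+\sqrt{a_3}e_3$. The numbers $a_iP'_{ii}$ are $a_1,b,b,0,\dots,0$, where $b=a_2a_3/(a_2+a_3)$. Since $0<a_1<2b$, the rotation $I-2P'$ serves the three pairs in $\{1,2,3\}$. For $i\ge4$, the half-turn in $\operatorname{span}(e_1,e_i)$ has $G_S\ge2(a_i-a_1)>0$ whenever $i\in S$. A smooth curve $Q$ of speed at most one, passing through $Q(0)=I$ and these $n-2$ rotations, completes the proof of Theorem 2. For $n=3$, the curve can be a one-parameter subgroup, as in [1].

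For $n=4$, take $A=\operatorname{diag}(2,4,6,8)$ and $P=I-P'$. The numbers $a_iP_{ii}$ are $0,\frac85,\frac{18}5,8$, so $I-2P$ serves every even set containing $4$. Let $u=2X_P+3X_{P'}$. By (11),
$$G_S(e^{\pi u})=G_S(I-2P'),\qquad G_S(e^{2\pi u/3})=\tfrac34G_S(I-2P).$$
Thus $\Theta=\{2\pi/3,\pi\}$ works. Rescaling $\theta$ gives $\|u\|_F=1$. ∎

### C. Proof of Theorem 3

For attainment, apply Proposition 1 and Lemma 2 with
$$k=\min\{n-1,\ 1+\lfloor\log_{81}(N/(4n))\rfloor\}. \tag{12}$$
Then $|\Theta|\le N$, $k\ge c\min\{n,\log(N/n)\}$ and $m\le2n/k$, which gives the required margin.

For the upper bound, consider a normalized warped design with $|\Theta|\le N$. At $\mathcal A_o$, the second derivative along a unit-speed rotation in the $(i,j)$ eigenplane is $(a_i+a_j)/2$. Hence $B=A^{1/2}$ satisfies $\|B\|\le\sqrt2$. Applying (6) at $(Q(\theta)^\top,\theta)$ gives $\|\nabla p\|^2\le2p$. Define
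$$H_\theta=B(I-Q(\theta)^s)B\succeq0,\qquad h_\theta=\operatorname{tr}H_\theta=V_A(Q(\theta)).$$
Now let $k=\lceil64\log(1440N/n)\rceil$ and $m=\lfloor n/k\rfloor$. By (6), we may assume $m\ge3$. It suffices to prove $\sigma\le C/m$.

*Step 1: a nearly invariant plane that avoids all resets.* Take $m$ disjoint groups of $k$ consecutive eigenvectors of $B$, ordered by eigenvalue. Fewer than $m/3$ groups have eigenvalue spread greater than $3\sqrt2/m$.

Call $\theta\in\Theta$ *heavy* on a group if the compression of $H_\theta$ to its span has trace greater than $h_\theta/8$. Each $\theta$ is heavy on at most seven groups. Thus fewer than $m/3$ groups have more than $21N/m$ heavy values. More than $m/3$ groups, and hence at least two, have neither defect.

In such a group, let $v=\xi/\sqrt k$, where $\xi$ has independent uniform signs. For a unit vector $w$ and a standard Gaussian variable $g$,
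$$\mathbb E\,e^{(w^\top\xi)^2/4}=\mathbb E\,e^{g\,w^\top\xi/\sqrt2}\le\mathbb E\,e^{g^2/4}=\sqrt2.$$
For heavy $\theta$, the spectral decomposition and Jensen's inequality give $\mathbb E\exp(\xi^\top H_\theta\xi/(4h_\theta))\le\sqrt2$. Therefore
$$\mathbb P(v^\top H_\theta v>h_\theta/8)\le\sqrt2\,e^{-k/32}.$$
For the other values of $\theta$, this event is empty. Since $m\ge n/(2k)$ and $ke^{-k/64}<24$, the union of these events has probability at most
$$60k(N/n)e^{-k/32}<1440(N/n)e^{-k/64}\le1.$$
Choose $v_1,v_2$ outside these events in two such groups, and put $P=v_1v_1^\top+v_2v_2^\top$. The norm $\|[B,v_iv_i^\top]\|_F$ is at most the spread of the group. Hence
$$\operatorname{tr}(PH_\theta)\le h_\theta/4\quad(\theta\in\Theta\cup\{0\}),\qquad \varepsilon:=\|[B,P]\|_F\le6\sqrt2/m. \tag{13}$$

*Step 2: a point of $\mathcal F$ with small gradient.* Let $D=I-2P$, and let $\theta$ minimize $U(D,\cdot)$ over $\Theta\cup\{0\}$. Then $(D,\theta)\in\mathcal F$. Write $Q=Q(\theta)$ and $h=h_\theta$, so that $\|B(I-Q)\|_F^2=\|(I-Q)B\|_F^2=2h$. From $AP=BPB+B[B,P]$ and (13),
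$$0\le p(\theta)\le V_A(D)-V_A(DQ)=-h+2\operatorname{tr}(AP(I-Q))\le-\tfrac h2+2\varepsilon\sqrt{2h}.$$
It follows that $\sqrt{2h}\le8\varepsilon$, $p(\theta)\le4\varepsilon^2$ and $\|\nabla p(\theta)\|\le3\varepsilon$. The matrix $BDB$ is symmetric, and
$$ADQ-BDB=B\big([B,D]Q+DB(Q-I)\big).$$
Consequently,
$$\|\nabla_RU(D,\theta)\|=\|(ADQ)^a\|_F\le\sqrt2(2\varepsilon+8\varepsilon)\le15\varepsilon.$$
Since the warping map is $1$-Lipschitz, $\|\nabla_\theta U(D,\theta)\|\le18\varepsilon$. As $\|D-I\|=2$, we obtain $\sigma\le17\varepsilon\le C/m$. ∎

### D. Proof of Theorem 4 and Corollary 1

Consider a normalized design with $|\Theta|\le N$.

*Step 1: descent by finitely many Lipschitz maps.* Let $\Phi$ be the time-one map of $\dot x=-\nabla U$ on the whole space. It is defined everywhere because the sublevel sets of $U$ are compact. By the Hessian bound, $\Phi$ is $e$-Lipschitz, and $\|\nabla U(x(t))\|\ge e^{-t}\|\nabla U(x(0))\|$ along the flow. Integration gives
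$$U(\Phi(x))\le U(x)-\tfrac25\|\nabla U(x)\|^2. \tag{14}$$
Given $x=(R,\theta)$, let $x'=x$ if $x\in\mathcal F$. Otherwise let $x'=(R,\theta')$, with $\theta'$ a minimizing reset value. In both cases $x'\in\mathcal F$ and $U(x')\le U(x)$. Thus the step $x\mapsto\Phi(x')$ lowers $U$ by at least $\frac25\sigma^2\|R-I\|^2$.

Each step applies either $\Phi$ or one of the maps $(R,\theta)\mapsto\Phi(R,\theta')$, $\theta'\in\Theta$. These maps are globally defined, $e$-Lipschitz and homotopic to the identity.

*Step 2: a covering of the sphere.* For $v\in\mathbb S^{n-1}$, let
$$\iota(v)=\big((I-2vv^\top)(I-2e_1e_1^\top),\,0\big).$$
This map is even and $2\sqrt2$-Lipschitz for the geodesic distances. Its attitude is a planar rotation, at distance at most $\sqrt2\pi$ from $I$. Hence $U(\iota(v))\le\pi^2<10$.

Put $J=\lceil25/\sigma^2\rceil$. By Step 1, each $\iota(v)$ is sent into $\{\|R-I\|\le1\}$ by a composition $\Psi$ of fewer than $J$ of the above maps. There are at most $(N+1)^J$ such compositions.

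*Step 3: each composition succeeds on a set of small measure.* The set $O=\{R:\|R-I\|<2\}$ is diffeomorphic to $\mathfrak{so}(n)$ by the Cayley transform. Its preimage in the double cover $\operatorname{Spin}(n)$ therefore has two sheets $O_\pm$. Define $\chi=\pm(2-\|R-I\|)$ on $O_\pm$, and $\chi=0$ elsewhere. For the lifted metric, $|\chi|$ is $1$-Lipschitz. Every path between the sheets meets $\{\chi=0\}$, so $\chi$ is $1$-Lipschitz as well.

Fix $\Psi$, and let $f$ be the attitude component of $\Psi\circ\iota$. Since $n\ge3$, it has a lift $\tilde f:\mathbb S^{n-1}\to\operatorname{Spin}(n)$. The map $\iota$ sends a half great circle from $e_1$ to $-e_1$ to a full planar turn, which is a noncontractible loop. By homotopy, the image of this half circle under $f$ is also noncontractible. The two lifts $\tilde f(v)$ and $\tilde f(-v)$ of $f$ thus differ at $e_1$, and hence everywhere.

It follows that $F=\chi\circ\tilde f$ is odd and $2\sqrt2e^J$-Lipschitz, with $|F(v)|\ge1$ whenever $\|f(v)-I\|\le1$. Lévy's inequality [14, Ch. 2] states that an $L$-Lipschitz function with median zero on $\mathbb S^{n-1}$ satisfies
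$$\mathbb P(|F|\ge1)\le2e^{-(n-2)/(2L^2)}$$
for the uniform probability measure. An odd function has median zero, so Step 2 gives
$$1\le2(N+1)^J\exp\big(-(n-2)e^{-2J}/16\big).$$
Hence $n-2\le16e^{2J}(J+1)\log(N+1)\le16e^{3J}\log(N+1)$. By (6), $J\le27/\sigma^2$. Taking $N=|\Theta|$ proves (8). Together with $\sigma\le\sqrt2$, this gives the upper bound on $\sigma^*$.

*Step 4: attainment.* Proposition 2 and Lemma 2, with $k$ as in (12), give margin at least $c/\sqrt{\log(2m)}$. If $N\ge n^2$, then $k\ge c\min\{n,\log N\}$ and $m\le C(1+n/\log N)$. If $N<n^2$, then $m\le n$ and $n/\log N\ge\sqrt n/2$. In both cases $\log(2m)\le C\log(2+n/\log N)$. This proves Theorem 4.

For Corollary 1, note that $\alpha\le2$ by (6). Iterate the step $x\mapsto\Phi(x')$ from $x_0=(R,\theta)\in\mathcal F$. By (14), $U(x_j)\le(1-2\alpha/5)^jU(x_0)$, so $x_j\to\mathcal A_o$. By the Cauchy–Schwarz inequality, the attitude travels at most $\sqrt{U(x_j)}$ in the step from $x_j$. Summing gives
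$$\|R-I\|\le5\sqrt{U(x_0)}/\alpha\le5\alpha^{-3/2}\|\nabla U(x_0)\|.$$
The bound on $|\Theta|$ now follows from (8). ∎

### E. Proof of Lemma 2

Fix smooth functions $b,\beta,\varphi$ on $[-7,7]$, independent of all the data, such that:

- $b(0)=0$, $tb'(t)>0$ for $0<|t|<1$, and $b(t)=1$ for $|t|\ge1$;
- $|\beta|\le1$, $\beta(t)=t/6$ on $[-5,5]$, and $\beta$ is constant near each endpoint;
- $\varphi=0$ on $[-7,-5]$, $\varphi(0)=\pi$, $\varphi=2\pi$ on $[5,7]$, and $0\le\varphi'\le1/\sqrt2$.

Assign disjoint intervals of length $14$ to the elements of $\mathcal M$ and $\mathcal P$, with the interval of the mode $0$ centered at zero. Let $\Theta$ be the set of centers, and let $t$ be the displacement from the center. On the two types of intervals, set respectively
$$U=V_q(R)+\eta b(t),\qquad U=V_A\big(Re^{\varphi(t)X_P}\big)+\eta(3+\beta(t)).$$
Then $\min_\Theta U(R,\cdot)=W(R)$. The Hessians are bounded by an absolute constant, because $\|A\|\le1$ and the first two derivatives of $e^{\varphi(t)X_P}$ have bounded norm and rank at most two.

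Near each endpoint, $U$ does not depend on $t$ and, using (i), is at least $W+\eta$. Between consecutive intervals, interpolate the two endpoint functions by a convex combination whose coefficient is smooth in $\theta$ and constant near the ends. Since $SO(n)$ is compact, spacing the intervals far enough apart makes the additional Hessian terms at most one. On each outer half-line, add to the endpoint function a smooth nonnegative function of $\theta$ that vanishes near the endpoint, tends to infinity, and has second derivative bounded by one.

The result is a potential function with respect to $\mathcal A_o$, with Hessian bounded by $C$. In the special case of the statement it has the form (4), with $Q=I$ outside the intervals of $\mathcal P$.

Outside all the intervals, $\mu_U\ge\eta>\delta$. The same holds on an interval of $\mathcal P$ when $|t|\ge5$. When $|t|\le5$ on such an interval, $|\partial_tU-\eta/6|\le\|\nabla_RU\|$, so
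$$\|\nabla U\|\ge\eta/9>s\|R-I\|.$$
Finally, a point of $\mathcal F$ on the interval of a mode $q$ has $V_q(R)\le W(R)+\delta$. By (ii), $\|\nabla U\|\ge s\|R-I\|$ there too.

A critical point in $\mathcal F$ must therefore lie on the interval of a mode and have $R=I$. Since $W(I)=0$, it has $U\le\delta$. This forces $q=0$ and $b(t)<1$, and then $b'(t)=0$ gives $t=0$. The design is thus admissible with margin at least $s$. Dividing $U$ and $\delta$ by $C$ normalizes it. ∎

### F. Proof of Proposition 1

The count and condition (i) are immediate. Suppose that $\|\nabla V_A(R)\|<s\|R-I\|$. Let $Y$ be the block-diagonal part of $R^s$ for the decomposition $\mathbb Re_1\oplus E_1\oplus\dots\oplus E_m$. Distinct weights differ by at least $1/(2m)$, and $a_i+a_j\ge1/2$ for $i\ne j$. By (2),
$$\varepsilon:=\|R-Y\|_F\le4m\|\nabla V_A(R)\|<\|R-I\|/16\le1/8.$$
The eigenvalues of $Y$ have absolute values within $\varepsilon$ of one. They cannot all be positive, since this would give $\|R-I\|\le2\varepsilon$. The segment from $R$ to $Y$ consists of invertible matrices, so $\det Y>0$. Hence $Y$ has at least two negative eigenvalues, counted with multiplicity.

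One of them has a unit eigenvector $v$ in some $E_j$, and $v^\top Rv=v^\top Yv\le-7/8$. By (9), $V_A(R)-W(R)\ge1/16-3\eta>\delta$. This is (ii). ∎

### G. Proof of Proposition 2

*Step 1: counting.* A root block of dimension $k2^j$ generates $2^{j+1}-2$ modes by splitting, and $2^j$ terminal modes. Including the remainder block, there are $m$ terminal modes and at most $3m$ modes in all. Thus $|\mathcal M|+|\mathcal P|\le3m+m\,81^{k-1}\le4n\,81^{k-1}$. Each mode has depth at most $\ell$ and at most $2\ell$ blocks.

For $x\ge0$,
$$x/2\le\phi(x)\le x,\qquad x-\phi(x)\le\varrho/6,\qquad 0\le x\phi''(x)\le1/4.$$
Hence $V_0$ is a potential function with respect to $I$, and $V_q\ge\eta\varrho>\delta$ for $q\ne0$. For a terminal mode,
$$V_{A_q}-\tfrac1{60}\le V_q\le V_{A_q}+\eta, \tag{15}$$
which gives (i). We also need the function
$$\Delta(x,y):=\phi(x+y)-\phi(x)-\phi(y)=\int_0^x\!\!\int_0^y\phi''(x'+y')\,dy'\,dx'.$$
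Since $\phi'\le1$, and $\phi''\ge7/(8\varrho)$ on $[0,\varrho/8]$,
$$\Delta(x,y)\le x\quad(x,y\ge0),\qquad \Delta(x,y)\ge3\eta\varrho\quad(x,y\ge\varrho/16). \tag{16}$$

*Step 2: the Hessian.* Fix $q$ and $R$. Let $A$ have weight $1/32$ on $e_1$, $1/4$ on a terminal block, and $\phi'(\tau_E(R))\in[1/2,1]$ on each nonterminal block $E$. Then $\nabla V_q(R)=\nabla V_A(R)$. Along $Re^{tY}$ at $t=0$,
$$\ddot V_q=-\operatorname{tr}(ARY^2)+\sum_{E\text{ nonterminal}}\phi''(\tau_E)\dot\tau_E^2.$$
Because $\operatorname{tr}(\Pi_EY)=0$, we have $\dot\tau_E=\operatorname{tr}(\Pi_E(I-R)Y\Pi_E)$. Hence $\dot\tau_E^2\le2\tau_E\|Y\Pi_E\|_F^2$. The blocks are orthogonal, so $|\ddot V_q|\le\frac32\|Y\|_F^2$.

*Step 3: consequences of a small gradient.* Put $g=\|\nabla V_q(R)\|$ and $M=I-R^s\succeq0$. Orthogonality of $R$ gives $2M=M^2+R^a(R^a)^\top$. In a basis adapted to the blocks, this identity and (2) yield
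$$2M_{ii}=\sum_j\big(M_{ij}^2+(R^a_{ij})^2\big),\qquad \|R^a\|_F^2+\sum_{|a_i-a_j|\ge1/8}M_{ij}^2\le256g^2. \tag{17}$$

Let $S$ and $L$ be the sums of the nonterminal blocks of mass less than $\varrho/2$ and less than $\varrho$, respectively. Then $\tau_L\le2\ell\varrho\le1$. The weights on $S$ lie in $[1/2,7/8]$, and those outside $L$ lie in $\{1/32,1/4,1\}$. Sum the identity in (17) over the basis vectors of $S$, using $M_{ij}^2\le M_{ii}M_{jj}$ for the indices $j$ in $L$. This gives $2\tau_S\le\tau_S\tau_L+256g^2$, and therefore
$$\tau_S\le256g^2. \tag{18}$$

Write $M_E$ for the compression of $M$ to a block $E$. If $E$ is terminal, its weight differs from all the others by more than $1/8$. Thus (17) gives $\operatorname{tr}(2M_E-M_E^2)\le256g^2$. According to whether $M_E$ has an eigenvalue of at least $7/4$, we obtain
$$v^\top Rv\le-\tfrac34\ \text{ for some unit }v\in E,\qquad\text{or}\qquad \tau_E\le1024g^2. \tag{19}$$

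*Step 4: condition (ii).* Suppose that $g<s\|R-I\|$. Then $1024g^2\le\eta\varrho/2$. There are four cases.

1. *Some active block $E$ has $\tau_E\ge\varrho/2$.* Suppose first that $\dim E>k$. Every matrix $Z_1\cos t+Z_2\sin t$ has norm one, so
$$\operatorname{tr}(M_EZ_1)^2+\operatorname{tr}(M_EZ_2)^2\le\tau_E^2.$$
For one of the two splittings, both halves therefore have mass at least $\frac12(1-2^{-1/2})\tau_E\ge\varrho/16$. By (16), the corresponding child is lower than $V_q(R)$ by at least $2\eta\varrho>\delta$. If $\dim E\le k$, the terminal child is lower by $\phi(\tau_E)-\tau_E/4-\eta\varrho\ge\varrho/8-\eta\varrho>\delta$.

2. *The mode $q$ arose by splitting, and its active block $E$ has $\tau_E<\varrho/2$.* By (18), $\tau_E\le\eta\varrho/2$. Passing to the parent adds at most $\tau_E$ by (16), and removes $\eta\varrho$ from the depth term. The parent is thus lower by at least $\eta\varrho/2>\delta$.

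3. *The mode $q$ has a terminal block $E$.* If the first alternative in (19) holds, then (9) and (15) give
$$V_q(R)-W(R)\ge\tfrac1{16}-\tfrac1{60}-3\eta>\delta.$$
Otherwise $\phi(\tau_E)-\tau_E/4\le\tau_E\le\eta\varrho/2$, and the parent is lower by at least $\eta\varrho/2>\delta$.

4. *The mode $q$ is the root, and all its blocks have mass less than $\varrho/2$.* Then $S=e_1^\perp$. Since $R\in SO(n)$, every nonzero eigenvalue of $M$ has even multiplicity. The largest eigenvalue therefore has an eigenvector in $e_1^\perp$. By (18),
$$\|R-I\|^2=2\|M\|\le2\tau_S\le512g^2,$$
which contradicts $g<s\|R-I\|$.

Condition (ii) holds in the first three cases, and the fourth cannot occur. ∎
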